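# Error Feedback with Local Training: The Communication Time of Distributed Convex Optimization is $d\kappa^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback and other compression mechanisms are meant to shorten the time that distributed training spends on communication. For smooth strongly convex problems with dimension $d$, condition number $\kappa$ and arbitrarily heterogeneous data, existing theory does not show that they do. Once both directions of each link are charged, the best worst-case bound we know of is $\tilde O(d\sqrt\kappa)$, which uncompressed accelerated gradient descent already attains.

We determine the optimal communication time, up to logarithmic factors, when there are many workers and the dimension is large. It is $d\kappa^{1/4}$. Our method, EF-Prox, combines the EF21 mechanism on randomly shifted grids with local proximal steps. It needs $n\gtrsim\kappa^{3/2}$ workers, makes no similarity assumption, and uses $\tilde O(\sqrt\kappa)$ rounds. The matching lower bound holds for every randomized first-order method whose number of gradient evaluations does not grow with the dimension. It allows arbitrary encodings, adaptive local steps and a free uplink. For general convex problems, the optimal error after the time needed to send $T$ vectors is $\tilde\Theta(1/T^4)$, against $O(1/T^2)$ for accelerated gradient descent.

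## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$

where only worker $i$ can evaluate the convex loss $f_i$, and each worker has its own link to a server. For large models these links are the bottleneck. Two remedies dominate practice: **compression** of messages, stabilized by error feedback, and **local training** between messages. We ask how much time the two can save together.

Section 2 describes the model, earlier work and our contributions. Section 3 develops the method and states the theorems. Section 4 relates them to earlier lower bounds and lists their limitations. The proofs are in the appendix.

## 2 Background and Motivation

### 2.1 Communication time

Time is divided into slots. In one slot, each link carries at most one bit in each direction. The links operate in parallel, and different workers may receive different messages. Computation takes no time, and all parties share a source of randomness.

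Worker $i$ accesses its loss through the oracle $x\mapsto(f_i(x),\nabla f_i(x))$, which it may call adaptively between slots. The **communication time** of a method is the number of slots until the server outputs its answer. This is a bit-level version of the link model of Tyurin (2026). Sending a full vector to even one worker takes at least $d$ slots, so sampling workers does not by itself save time.

### 2.2 What compression has achieved, and what remains open

Richtárik, Sokolov and Fatkhullin (2021) recast error feedback as a *Markov compressor*: the receiver keeps an estimate of a moving vector, and the sender transmits compressed corrections. Their method EF21 converges under standard assumptions. However, its bound on the number of rounds grows in proportion to the compression factor.

Later work added downlink compression (Gruntkowska et al., 2023), acceleration (Tyurin and Richtárik, 2023) and local training (Condat et al., 2026). Independent unbiased compressors reduce the uplink cost as $n$ grows (Li et al., 2020). None of these bounds improves on $d\sqrt\kappa$ when both directions are equally slow.

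**Table 1.** Communication time up to logarithmic factors, with $\kappa$ defined by the common smoothness constant of the $f_i$.

| Method | Compression | Local steps | Time |
|---|---|---|---|
| Accelerated gradient descent | none | no | $d\sqrt\kappa$ |
| EF21 (Richtárik et al., 2021) | uplink | no | $d\kappa$ |
| ADIANA (Li et al., 2020) | uplink | no | $d\sqrt\kappa$ |
| Scaffnew (Mishchenko et al., 2022) | none | yes | $d\sqrt\kappa$ |
| 2Direction (Tyurin and Richtárik, 2023) | both | no | $d\sqrt\kappa$ |
| BiCoLoR (Condat et al., 2026) | both | yes | $d\sqrt\kappa$ |
| **EF-Prox (Theorem 1)** | both | yes | $d\kappa^{1/4}$ |
| **Lower bound (Theorem 2)** | arbitrary | yes | $d\kappa^{1/4}$ |

For nonconvex problems, individual downlink messages help under an additional structural assumption (Gruntkowska et al., 2024; Begunov and Tyurin, 2026). Without it, random sparsification cannot make the downlink scale with $n$ (Tyurin, 2026).

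Lower bounds that grow like $\sqrt\kappa$ restrict the form of the iterates or the choice of compressor (Arjevani and Shamir, 2015; He et al., 2023). Bounds for unrestricted protocols concern the total number of bits as a function of dimension and accuracy (Tsitsiklis and Luo, 1987; Korhonen and Alistarh, 2021; Ghadiri et al., 2024).

> *Can any method beat the communication time $d\sqrt\kappa$ under smoothness and convexity alone? If so, what is the correct power of $\kappa$?*

### 2.3 Summary of contributions

**A. A faster method.** EF-Prox solves (1) in communication time $\tilde O(d\kappa^{1/4})$. Up to logarithmic factors, it uses as many rounds as accelerated gradient descent, and its rounds are on average $\kappa^{1/4}$ times shorter.

**B. A matching lower bound.** The exponent $1/4$ is optimal. The proof makes no span or zero-respecting assumption and does not restrict the compressor.

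**C. A new use of local training.** Local steps let a worker tolerate a much coarser copy of the model. Quantization noise that passes through a proximal map biases the objective far less than noise that passes through a gradient.

## 3 Main Results

### 3.1 Tracking the model on a shifted grid

Fix $r>0$ and put $h=r/\sqrt d$. Let $\mathcal Q$ round to the nearest point of a uniformly shifted copy of $h\mathbb Z^d$. For any $y$ independent of the shift,

$$\mathcal Q(y)-y\sim\xi,\qquad \xi\text{ uniform on }[-h/2,h/2]^d,\qquad\|\xi\|\le r/2.$$

This is classical dithering (Schuchman, 1964). A worker can maintain $\hat y_t=\mathcal Q(y_t)$ through

$$\hat y_{t+1}=\hat y_t+\mathcal C(y_{t+1}-\hat y_t),\tag{2}$$

where $\mathcal C$ rounds to $h\mathbb Z^d$. Recursion (2) is the Markov compressor of EF21 with a random initial state. Following a path of length $s$ costs about $ds/r$ coordinate updates, however many steps the path has. We therefore want a large $r$ and short paths.

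**First idea: smooth the loss.** The vector $\nabla f_i(\mathcal Q(y))$ is an unbiased gradient of $\mathbb E f_i(\cdot+\xi)$. The link between downlink compression and smoothing was observed by Philippenko and Dieuleveut (2021) and Hegazy et al. (2024). For $L$-smooth losses the bias is of order $Lr^2$, which is too large for our purpose.

**Second idea: smooth the proximal map.** For $\lambda=L/m$, define

$$M_i(v)=\min_u\Big\{f_i(u)+\frac\lambda2\|u-v\|^2\Big\},\qquad\psi_i(v)=\mathbb E\,M_i(v+\xi).\tag{3}$$

A worker computes $\nabla M_i$ by local gradient steps. The function $\psi_i$ is itself the Moreau envelope of a convex function $g_i$, a proximal average of translates of $f_i$ in the sense of Bauschke et al. (2008). We show that $g_i$ is within $\lambda r^2$ of $f_i$, a gain of a factor $m$. The proximal method of multipliers (Rockafellar, 1976) minimizes $\sum_i g_i$ through the $\psi_i$ in $\tilde O(m)$ steps.

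**Third idea: extrapolate.** Firm nonexpansiveness makes the trajectory of that method nearly straight. At distance $R$ from the solution, linear extrapolation predicts the next iterate to within about $R/m^{3/2}$ on average. The same scale appears in acceleration with ball oracles (Carmon et al., 2020), which Carmon et al. (2023) combined with smoothing.

With $r\approx R/m^{3/2}$, each step therefore costs $\tilde O(d)$ slots. For $\mu$-strongly convex $f$, the bias $\lambda r^2\approx LR^2/m^4$ must be below $\mu R^2$. This gives $m\approx\kappa^{1/4}$.

### 3.2 The EF-Prox method

Let $C_0$ be a sufficiently large absolute integer constant, and set

$$m=\lceil\kappa^{1/4}\rceil,\quad\lambda=\frac Lm,\quad\gamma=\frac1{200},\quad N=48m,\quad B=C_0m^5,\quad\epsilon_0=\frac1{C_0m^3}.$$

The method uses four primitives.

- **Dense message.** To send a vector to accuracy $\eta$, apply (2) to the receiver's last copy, with grid step $\eta/\sqrt d$.
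- **Local evaluation.** To evaluate $\nabla M_i(y+p_i/\lambda)$, run gradient descent on the problem in (3), starting from $y$, until the gradient norm is at most $\epsilon_0\lambda r$. The resulting error is at most $\epsilon_0\lambda r$.
- **Uplink compressor.** $\mathcal R$ rounds each coordinate, independently and without bias, to an adjacent multiple of $N\lambda r/\sqrt d$.
- **Dual$(x)$.** The server sends a copy $\hat x$ of $x$ to accuracy $\epsilon_0r$. Worker $i$ replaces its dual variable $p_i$ by the average of $\epsilon_0^{-2}$ evaluations of $\nabla M_i(\hat x+\xi+p_i/\lambda)$, with independent $\xi$.

**Algorithm 1: one epoch of EF-Prox**

*Input:* a point $a$ and a gap bound $\Delta$. Set $r=\gamma\sqrt{\Delta/\lambda}$.

1. Send a copy $\hat a$ of $a$ to accuracy $\epsilon_0r$. Set $x=a$ and $p_i=\nabla f_i(\hat a)$. Apply Dual$(a)$ $\lceil C_0m\log\kappa\rceil$ times.
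2. For $\nu=L,L/2,L/4,\dots$, ending with the first value at most $\mu/8$, run one *stage*. Call the current state $(x^0,p^0)$. For $t=0,\dots,10m-1$:
   - Set $c^0=x^0$, and $c^t=2x^t-x^{t-1}$ for $t\ge1$.
   - Let $\Phi=\Psi+H$, where
   $$\Psi(x)=\frac1n\sum_i\psi_i(x+p_i^t/\lambda),\qquad H(x)=\frac\nu2\|x-a\|^2+\frac{m\nu}2\|x-x^t\|^2.$$
   - Starting from $c^t$, run $\lceil C_0\log\kappa\rceil$ consecutive passes of Algorithm 2 to obtain $x^{t+1}$.
   - Apply Dual$(x^{t+1})$ to obtain $p^{t+1}$.
3. Return the last $x$.

**Algorithm 2: one compressed pass on $\Phi$**

*Input:* a center $c$. Set $u_0=v_0=c$, $w_t=t/(4\lambda)$ and $W_t=\sum_{\tau\le t}w_\tau$.

1. Send $c$ to accuracy $\epsilon_0r$. Each worker returns, by a dense message, a vector $b_i$ within $\lambda r$ of $\nabla M_i(c+p_i/\lambda)$.
2. For each step $t\le N$, draw $B$ independent *probes*. A probe consists of a uniformly random worker $i$ and a fresh shifted grid $\mathcal Q$.
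3. For $t=1,\dots,N$:
   - Set $y_t=(W_{t-1}u_{t-1}+w_tv_{t-1})/W_t$.
   - For every probe of step $t$ or later, update its worker's copy to $\mathcal Q(y_t)$ by (2).
   - Each probe of step $t$ returns $\mathcal R\big(\nabla M_i(\mathcal Q(y_t)+p_i/\lambda)-b_i\big)$. Let $G_t$ be the mean of these replies plus $\frac1n\sum_ib_i$.
   - Set $v_t=\arg\min_v\{\frac12\|v-c\|^2+W_tH(v)+\sum_{\tau\le t}w_\tau\langle G_\tau,v\rangle\}$ and $u_t=(W_{t-1}u_{t-1}+w_tv_t)/W_t$.
4. Return $u_N$.

EF-Prox starts with $a=0$ and $\Delta=LR^2/2$. It repeats Algorithm 1 from the returned point, halving $\Delta$ each time.

### 3.3 Theory

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex with minimizer $x^\star$ and minimum $f^\star$. Moreover, $\|x^\star\|\le R$ and $\|\nabla f_i(0)\|\le LR$ for all $i$. The numbers $L,\mu,R$ are known, and $\kappa=L/\mu\ge2$.

The conditions involving $R$ always hold for large enough $R$, which enters the upper bound only through a logarithm. Below, $C$ and $c_0$ denote positive absolute constants.

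**Theorem 1.** *Let Assumption 1 hold, with $n\ge C\kappa^{3/2}$ and $d\ge\kappa^{1/4}$. For $0<\varepsilon\le LR^2/4$, EF-Prox returns $\hat x$ with $\mathbb Ef(\hat x)-f^\star\le\varepsilon$ in expected communication time*

$$O\Big(d\,\kappa^{1/4}\,\log^5\kappa\;\log\frac{LR^2}\varepsilon\Big).$$

*It uses $O(\sqrt\kappa\log^2\kappa\,\log\frac{LR^2}\varepsilon)$ rounds. The largest number of oracle calls made by a worker has expectation $O(\kappa^2\log^3\kappa\,\log\frac{LR^2}\varepsilon)$.*

**Theorem 2.** *Fix $L,\mu,R>0$ with $\kappa\ge C$. Let $n\ge C\kappa^{5/4}$, $Q\ge1$ and $d\ge C\kappa^{3/2}Q\log(nQ)$. Consider any randomized method in which each worker makes at most $Q$ oracle calls and the server outputs $\hat x$ within $c_0\,d\kappa^{1/4}$ slots. Then there is an instance satisfying Assumption 1, with every $f_i$ being $\mu$-strongly convex, on which*

$$\Pr\big[f(\hat x)-f^\star\ge\mu R^2/2\big]\ge3/4.$$

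*This holds even if the server sees every query and oracle answer instantly.*

**Corollary 3.** *Let $\kappa\ge C$, $n\ge C\kappa^{3/2}$ and $d\ge C\kappa^4\log n$. Among methods whose number $Q$ of oracle calls satisfies the condition of Theorem 2, the optimal time to reach error below $\mu R^2/2$ with probability $1/2$ is $d\kappa^{1/4}$, up to a factor polylogarithmic in $\kappa$.*

*Proof.* Apply Theorem 1 with $\varepsilon=\mu R^2/20$. Abort if the time or a worker's oracle count exceeds ten times its bound in expectation. By Markov's inequality, the method succeeds with probability at least $0.7$. Its oracle count satisfies the condition of Theorem 2, which gives the lower bound. ∎

For general convex problems, add $\frac{\varepsilon}{2R^2}\|x\|^2$ to each loss. Theorem 1 then gives time $\tilde O(d(LR^2/\varepsilon)^{1/4})$, under its conditions on $n$ and $d$ with $\kappa=1+LR^2/\varepsilon$. Theorem 2 with $\mu=4\varepsilon/R^2$ matches this.

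## 4 Relationship to Earlier Lower Bounds

Theorem 1 is consistent with the $\Omega(\sqrt\kappa)$ round bound of Arjevani and Shamir (2015), since it only shortens the rounds. It is also consistent with lower bounds for sparsifiers and zero-respecting methods. Rounding to a shifted grid perturbs every coordinate, so EF-Prox lies outside those classes.

The results have the following limitations.

- The server needs separate parallel links. We make no claim for a single broadcast channel.
- We have not optimized the number of workers, the local computation or the constants, and we report no experiments.
- Theorem 2 does not cover workers that make a number of oracle calls comparable to $d$.

# Appendix

## A Four Lemmas for Theorem 1

Write $[Z]=(\mathbb E\|Z\|^2)^{1/2}$ and $q=m/(m+1)$. A superscript $*$ denotes the convex conjugate.

### A.1 The smoothed problem

**Lemma 4.** *The functions $M_i$ and $\psi_i$ are convex and $q\lambda$-smooth. There are convex $L$-smooth functions $g_i$ with*

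$$\psi_i^*=g_i^*+\frac{\|\cdot\|^2}{2\lambda},\qquad f_i\le g_i\le f_i+\gamma^2\Delta.$$

*Proof.* The function $M_i^*=f_i^*+\|\cdot\|^2/(2\lambda)$ is strongly convex with modulus $1/L+1/\lambda=1/(q\lambda)$. Hence $M_i$, and its average $\psi_i$, are $q\lambda$-smooth.

It follows that $\psi_i^*-\|\cdot\|^2/(2\lambda)$ is closed, proper and $1/L$-strongly convex. Let $g_i$ be its conjugate. Jensen's inequality and smoothness give $M_i\le\psi_i\le M_i+\lambda r^2$, where $\lambda r^2=\gamma^2\Delta$. Conjugate these inequalities, subtract the quadratic, and conjugate again. ∎

### A.2 The outer step is a resolvent

Let $g=\frac1n\sum_ig_i$ and $\phi_\nu=g+\frac\nu2\|\cdot-a\|^2$. For $z=(x,p_1,\dots,p_n)$ and $\bar p=\frac1n\sum_ip_i$, define

$$\|z\|_\nu^2=\nu\|x\|^2+\frac1{nL}\sum_i\|p_i\|^2,\qquad F_\nu(z)=\Big(x-a+\frac{\bar p}\nu,\ \big(L(\partial g_i^*(p_i)-x)\big)_i\Big).$$

Let $J=(I+F_\nu/m)^{-1}$ and $\rho(z)=z-Jz$. We write $[\cdot]_\nu$ for the root mean square of $\|\cdot\|_\nu$.

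**Lemma 5.**

1. *$Jz=(x^+,p^+)$, where $x^+$ minimizes the function $\Phi$ formed from $z$, and $p_i^+=\nabla\psi_i(x^++p_i/\lambda)$.*
2. *$J$ is $q$-Lipschitz, and $\|Jz-Jz'\|_\nu^2+\|\rho(z)-\rho(z')\|_\nu^2\le\|z-z'\|_\nu^2$.*
3. *If $\zeta\in F_\nu(z)$, then $\|\rho(z)\|_\nu\le\|\zeta\|_\nu/m$ and $\phi_\nu(x)-\min\phi_\nu\le\|\zeta\|_\nu^2/2$.*

*Proof.* The dual components of $m(z-z^+)\in F_\nu(z^+)$ say that $x^++p_i/\lambda\in\partial\psi_i^*(p_i^+)$. The primal component then says that $\nabla\Phi(x^+)=0$. This proves part 1.

In the inner product of $\|\cdot\|_\nu$ the coupling terms cancel, so $F_\nu$ is $1$-strongly monotone. Thus

$$\langle\rho(z)-\rho(z'),Jz-Jz'\rangle_\nu\ge\|Jz-Jz'\|_\nu^2/m,$$

which gives part 2.

The first claim of part 3 follows from $z=J(z+\zeta/m)$. For the second, note that $p_i=\nabla g_i(x+\zeta_i/L)$. Averaging the tangents at these points gives an affine function $\ell\le g$ with slope $\bar p$ and

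$$g(x)\le\ell(x)+\frac1{2nL}\sum_i\|\zeta_i\|^2.$$

The minorant $\ell+\frac\nu2\|\cdot-a\|^2$ of $\phi_\nu$ has gradient $\nu\zeta_x$ at $x$. Its minimum is therefore $\frac\nu2\|\zeta_x\|^2$ below its value at $x$. ∎

### A.3 Accuracy of a pass

The following uses the standard analysis of accelerated stochastic methods (Xiao, 2010; Lan, 2012).

**Lemma 6.** *Let $x^+=\arg\min\Phi$ and $s=[c-x^+]$. A pass satisfies*

$$\mathbb E\,[\Phi(u_N)-\Phi(x^+)]\le\frac{s^2+r^2/m}{W_N},\qquad[u_N-x^+]^2\le\frac{s^2+r^2/m}9.$$

*Moreover, $[y_t-c]=O(s+r)$ and $[y_t-y_{t-1}]=O((s+r)/t)$.*

*Proof.* Let $\ell_t$ be the tangent of $\Psi$ at $y_t$, and let $e_t=G_t-\nabla\Psi(y_t)$. The point $v_t$ minimizes the $1$-strongly convex function

$$\Gamma_t(v)=\tfrac12\|v-c\|^2+\sum_{\tau\le t}w_\tau\big(\ell_\tau(v)+H(v)+\langle e_\tau,v-v_{\tau-1}\rangle\big).$$

Strong convexity and Young's inequality give

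$$\Gamma_t(v_t)\ge\Gamma_{t-1}(v_{t-1})+w_t(\ell_t+H)(v_t)+\tfrac14\|v_t-v_{t-1}\|^2-w_t^2\|e_t\|^2.$$

Since $\lambda w_t^2/W_t\le1/2$, smoothness and convexity give

$$W_t\Phi(u_t)\le W_{t-1}\Phi(u_{t-1})+w_t(\ell_t+H)(v_t)+\tfrac14\|v_t-v_{t-1}\|^2.$$

Sum these over $t$ and use $\Gamma_t(v_t)+\frac12\|v_t-x^+\|^2\le\Gamma_t(x^+)$. The result is

$$W_t(\Phi(u_t)-\Phi(x^+))+\tfrac12\|v_t-x^+\|^2\le\tfrac12\|c-x^+\|^2+\sum_{\tau\le t}\big(w_\tau\langle e_\tau,x^+-v_{\tau-1}\rangle+w_\tau^2\|e_\tau\|^2\big).\tag{4}$$

The probes of step $t$ are independent of the iterates computed before their replies. A probe applies $\mathcal R$ to a vector $v$ with $\|v\|\le\lambda(\|y_t-c\|+2r)$, and rounding adds variance at most $N\lambda r\|v\|$. Thus $e_t$ has conditional bias at most $\epsilon_0\lambda r$ and conditional variance at most $2N\lambda^2(\|y_t-c\|+2r)^2/B$.

Let $D=\max_{0\le t\le N}[v_t-x^+]$, which is finite by induction on $t$. All iterates are convex combinations of the $v_t$, so $[y_t-c]\le2D$. For large $C_0$, the expectation of the sum in (4) is at most

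$$O\big(\epsilon_0N^2rD+\epsilon_0^2N^3r^2+N^4(D+r)^2/B\big)\le\frac{D^2+r^2}{8m}.$$

Hence $D^2\le\frac43s^2+\frac{r^2}{3m}$. Substituting this into (4) proves the first claim.

Since $\nu>\mu/16$, the strong convexity modulus of $\Phi$ is at least $\lambda/(16m^2)\ge18/W_N$. This proves the second claim.

Finally, $y_t-u_{t-1}=\frac2{t+1}(v_{t-1}-u_{t-1})$ and $u_{t-1}-y_{t-1}=\frac2t(v_{t-1}-v_{t-2})$. Therefore $[y_t-y_{t-1}]=O(D/t)$. ∎

### A.4 Duration of a pass

**Lemma 7.** *Under the conditions of Theorem 1, the probe messages of a pass take expected time $O(d(1+s/r)\log^3\kappa)$.*

*Proof.* Each message is an integer vector $k$. List its $\|k\|_1$ signed units in order of position. Encode each gap between positions by its quotient by $\lceil\kappa\rceil$ in unary and its remainder in binary. This gives a self-delimiting code of length $O((1+\|k\|_1)\log\kappa+d/\kappa)$.

Condition on the vectors being rounded. The numbers $|k_j|$ are then independent, and each is supported on two consecutive integers. The mean of $\|k\|_1$ is at most

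$$S=\frac{d\|y_t-y_{t-1}\|}r\ \text{ on the downlink},\qquad S=\frac{d(\|y_t-c\|+2r)}{Nr}\ \text{ on the uplink}.$$

Consequently $\mathbb E\exp(\|k\|_1-2S)\le1$. A union bound over the $NB$ probes gives $[\max\|k\|_1]\le2[S]+O(\log\kappa)$.

Since $NB\le n$, the probability that some worker owns at least $j$ probes is at most $NB/(j-1)!$. The largest number of probes at one worker therefore has root mean square $O(\log\kappa)$.

By Cauchy–Schwarz, one step takes expected time

$$O\big(([S]+\log\kappa)\log^2\kappa+(d/\kappa)\log\kappa\big).$$

By Lemma 6, the values $[S]$ sum to $O(d(1+s/r)\log\kappa)$. Also $N=O(d)$ and $N=O(\kappa)$. Initializing a probe at $\mathcal Q(c)$ takes $O(d)$ bits, because its worker already knows $c$ to within $r$. ∎

## B Proof of Theorem 1

We show that if $\mathbb Ef(a)-f^\star\le\Delta$, then an epoch returns a point with expected gap at most $\Delta/2$, in expected time $O(dm\log^5\kappa)$.

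Within a stage, write $z^{t+1}=Jz^t+e^t$ and $\rho^t=\rho(z^t)$. Let $x^+_t$ be the primal part of $Jz^t$, and put

$$\alpha_t=\frac{m[\rho^t]_\nu}{\sqrt\Delta},\qquad s_t=[c^t-x_t^+].$$

**STEP 1: the error of one step.** Suppose that $s_t\le10^4mr$. By Lemma 6, the last pass starts with $s^2\le r^2/m$, so

$$\mathbb E\,[\Phi(x^{t+1})-\Phi(x^+_t)]\le\lambda r^2/m^3=\gamma^2\Delta/m^3.$$

Convexity and smoothness of each $\psi_i$ give

$$\Phi(x)-\Phi(x_t^+)\ge\frac{m\nu}2\|x-x_t^+\|^2+\frac1{2\lambda n}\sum_i\big\|\nabla\psi_i(x+p_i^t/\lambda)-\nabla\psi_i(x_t^++p_i^t/\lambda)\big\|^2.$$

With an exact dual update, this would give $[e^t]_\nu\le\sqrt2\gamma\sqrt\Delta/m^2$. The routine Dual adds a root-mean-square error of at most $3\epsilon_0\lambda r$ per worker. Therefore

$$[e^t]_\nu\le3\gamma\sqrt\Delta/m^2.\tag{5}$$

**STEP 2: one stage.** Suppose that $\alpha_0\le3$. We have

$$z^{t+1}-z^t=e^t-\rho^t,\qquad Jz^{t+1}-Jz^t=e^t-\rho^{t+1}.\tag{6}$$

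As long as (5) holds, Lemma 5 gives $\alpha_{t+1}\le q\alpha_t+6\gamma/m$. Thus

$$\alpha_t\le3q^t+12\gamma.\tag{7}$$

For $t\ge1$, the vector $c^t-x_t^+$ is the primal part of $\rho^t-\rho^{t-1}+e^{t-1}$. For $t=0$ it is the primal part of $\rho^0$. Since $\nu^{-1/2}\le4m^2/\sqrt L$, we obtain

$$s_t\le26m\sqrt{\Delta/L}\le10^4mr.$$

By induction, (5) and (7) hold throughout the stage. As $q^m\le1/2$, we get $\alpha_{10m-1}\le0.07$.

Next, insert (6) into part 2 of Lemma 5:

$$\|\rho^{t+1}-\rho^t\|_\nu^2\le\|\rho^t\|_\nu^2-\|\rho^{t+1}\|_\nu^2+2\langle e^t,\rho^{t+1}-\rho^t\rangle_\nu.$$

Young's inequality and telescoping give

$$\sum_t[\rho^{t+1}-\rho^t]_\nu^2\le2[\rho^0]_\nu^2+4\sum_t[e^t]_\nu^2=O(\Delta/m^2).$$

By Cauchy–Schwarz, the total extrapolation error in the stage is

$$\sum_ts_t=O\big(m^{3/2}\sqrt{\Delta/L}\big)=O(mr).\tag{8}$$

**STEP 3: every stage starts with $\alpha_0\le3$.** Lemma 4 gives $\mathbb Eg(a)-\inf g\le2\Delta$.

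The maps $p\mapsto\nabla M_i(a+p/\lambda)$ and $p\mapsto\nabla\psi_i(a+p/\lambda)$ are $q$-contractions that differ by at most $\lambda r/2$. Their fixed points are $\nabla f_i(a)$ and $\nabla g_i(a)$. The initialization therefore starts within $(m+1)\lambda r$ of $\nabla g_i(a)$, and it ends with

$$[p_i-\nabla g_i(a)]\le4(m+1)\epsilon_0\lambda r.$$

At the point $(a,(\nabla g_i(a))_i)$, the operator $F_L$ contains $(\nabla g(a)/L,0)$. The mean squared norm of this element is at most $4\Delta$. Part 3 of Lemma 5 and the $1$-Lipschitz property of $\rho$ give $\alpha_0\le3$ in the first stage.

At the end of a stage, let $z^+=Jz^{10m-1}$, with primal part $x^+$. Then $\zeta=m\rho^{10m-1}\in F_\nu(z^+)$ and $[\zeta]_\nu\le0.07\sqrt\Delta$. The minimizer $\tilde x$ of $\phi_\nu$ satisfies

$$\nu\|\tilde x-a\|^2\le g(a)-\inf g,\qquad\sqrt\nu\|x^+-\tilde x\|\le\|\zeta\|_\nu.$$

The vector $\zeta'=(2\zeta_x-(x^+-a),(\zeta_i)_i)$ lies in $F_{\nu/2}(z^+)$, and

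$$[\zeta']_{\nu/2}\le(\sqrt2+1/\sqrt2)[\zeta]_\nu+\sqrt\Delta\le2\sqrt\Delta.$$

Together with (5), this gives $\alpha_0\le3$ in the next stage.

**STEP 4: the output.** In the last stage, $\mu/16<\nu\le\mu/8$. Lemmas 4 and 5 give

$$f(x^+)\le\phi_\nu(x^+)\le f^\star+\gamma^2\Delta+\frac\mu{16}\|x^\star-a\|^2+\frac12\|\zeta\|_\nu^2.$$

The returned point $x$ satisfies $f(x)-f^\star\le2(f(x^+)-f^\star)+L\|x-x^+\|^2$. Using (5) and strong convexity,

$$\mathbb Ef(x)-f^\star\le\big(2\gamma^2+\tfrac14+0.07^2+144\gamma^2\big)\Delta\le\Delta/2.$$

**STEP 5: resources.** By Lemmas 6 and 7, the probe messages of outer step $t$ take expected time $O(d(\log\kappa+s_t/r)\log^3\kappa)$. Summing with (8) over the $O(\log\kappa)$ stages gives $O(dm\log^5\kappa)$.

It remains to count dense messages and oracle calls. Sending a change $v$ to accuracy $\eta$ takes $O(d\log(2+\|v\|/\eta))$ bits. Let $X$ be the largest distance from $a$ of a server iterate in the epoch. The preceding bounds give $\mathbb EX\le\kappa^{O(1)}r$.

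Each dual update is within $\lambda r$ of $\nabla M_i(x+p_i/\lambda)$. The contraction from Step 3 therefore gives, for all workers simultaneously,

$$\|p_i-\nabla f_i(a)\|\le(m+1)\lambda(X+2r).$$

Up to a constant, the same bound holds for every local evaluation and every $b_i$.

By Jensen's inequality, each round of dense messages thus takes expected time $O(d\log\kappa)$. For the first such rounds of an epoch, we also use the previous epoch's bound on $X$. In the first epoch, we use $\|\nabla f_i(0)\|\le LR$ instead. There are $O(m\log^2\kappa)$ dense rounds per epoch.

Similarly, each local evaluation takes $O(m\log(\kappa(2+X/r)))$ oracle calls, and a worker performs $O(m^7\log^2\kappa)$ evaluations per epoch. An epoch has $O(mN\log^2\kappa)$ rounds. Running $O(\log(LR^2/\varepsilon))$ epochs proves the theorem. ∎

## C Three Lemmas for Theorem 2

The hard instance is a chain of $k$ hidden constraints that alternate between two groups of workers, as in Arjevani and Shamir (2015). A variant of the wall function of Bubeck et al. (2019) conceals a constraint from queries whose correlation with it is $O(1/k)$.

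The new ingredient is a separate random embedding for each worker. It amplifies communication noise by a factor of order $k$, so that reaching this correlation takes $d$ fresh slots. The chain and the amplification each contribute $k^2$ to the condition number.

We write $P_V$ for orthogonal projection onto $V$. We use Gaussian and spherical concentration. We also use that the singular values of an $a\times b$ standard Gaussian matrix, $a\le b$, lie in $[\sqrt b-\sqrt a-t,\sqrt b+\sqrt a+t]$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).

Symbols introduced in Appendices C and D are local to them. Throughout, $p=\lfloor d/4\rfloor$.

### C.1 Concealed constraints

Let $\rho=1/(4k)$. Let $u_1,\dots,u_k\in\mathbb R^p$ be unit vectors with $|\langle u_l,u_{l'}\rangle|\le\rho^2$ for $l\ne l'$. Define the constraints

$$h_0(z)=1-\langle u_1,z\rangle\le0,\qquad h_l(z)=\langle u_l-u_{l+1},z\rangle-2\rho\le0\quad(1\le l<k).$$

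A worker *owns* all the even constraints or all the odd ones. With $\mathbb B$ the unit ball, its *level-$J$ set* is

$$\mathcal K^J=\operatorname{conv}\big(\mathbb B\cup\{u_l/\rho:l\le J\}\big)\cap\{z:h_l(z)\le0\text{ for all owned }l<J\}.$$

**Lemma 8.** *Suppose that $\mathcal K^k\ne\emptyset$ and that constraint $J$ is not owned. Let $Z$ be a subspace containing $u_1,\dots,u_J$, with $\|P_Zu_l\|\le\rho$ for all $l>J$. Then each $z\in Z$ has the same projection onto $\mathcal K^J$ and $\mathcal K^k$.*

*Proof.* For $l>J$ we have $P_Zu_l/\rho\in\mathbb B$. Hence $P_Z$ maps both $\mathcal K^k$ and $\mathcal K^J$ into $\mathcal K^J$. In particular, the projection $z'$ of $z$ onto $\mathcal K^J$ lies in $Z$. It is a convex combination of a point of $\mathbb B\cap Z$ and the points $u_l/\rho$ with $l\le J$.

It follows that $|\langle u_l,z'\rangle|\le\rho$ for $l>J$. The remaining owned constraints involve only such indices, so $z'\in\mathcal K^k$. For any $y\in\mathcal K^k$,

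$$\|z-y\|\ge\|z-P_Zy\|\ge\|z-z'\|.\qquad∎$$

### C.2 What a short message can specify

**Lemma 9.** *There is an absolute constant $K$ with the following property. Let $E'$ be a uniformly random $p$-dimensional subspace of $\mathbb R^{d-p}$. Fix at most $2^{sd}$ lists, each containing at most $3^d$ subspaces of dimension at most $Q$, where $d\ge Cs^2Q$. With probability at least $1-2e^{-d/2}$, every list admits a subspace $V$ with $\dim V<s$ and*

$$\operatorname{dist}(x,V)\le K\operatorname{dist}(x,E')$$

*for all $x$ in all subspaces of that list.*

*Proof.* Write $E'=\ker B$, where $B$ has $d-2p\ge d/2$ rows and independent $N(0,1/(9d))$ entries. Except with probability $e^{-d/2}$, we have $\|B\|\le1$, so $\|Bx\|\le\operatorname{dist}(x,E')$.

Suppose that a list admits no such $V$. Greedy selection gives vectors $x_t$ from subspaces $S_t$ of that list with

$$\|Bx_t\|<K^{-1}\operatorname{dist}\big(x_t,\operatorname{span}(x_1,\dots,x_{t-1})\big),\qquad t=1,\dots,s.$$

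By Hadamard's inequality, an orthonormal basis $X$ of their span satisfies $\operatorname{vol}(BX)<K^{-s}$.

There are at most $6^{sd}$ choices of the list and of $S_1,\dots,S_s$. For each, take a net of the orthonormal $s$-frames in $S_1+\dots+S_s$, with precision $K^{-s}/s$ per vector. It has at most $(CsK^s)^{s^2Q}\le2^{sd}$ elements. By multilinearity of the exterior product, one of these $12^{sd}$ fixed frames $X'$ has $\operatorname{vol}(BX')\le2K^{-s}$.

For a fixed frame, this volume is a product of $s$ independent variables $Y=\chi_b/(3\sqrt d)$ with $b\ge d/3$. Each satisfies $\Pr[Y\le t]\le(9t)^{d/3}$, and hence $\mathbb EY^{-d/4}\le4\cdot9^{d/4}$. Markov's inequality bounds the probability for one frame by

$$(2K^{-s})^{d/4}(4\cdot9^{d/4})^s\le24^{-sd}$$

when $K$ is large enough. A union bound finishes the proof. ∎

### C.3 Adaptive products with a Gaussian matrix

The next proof uses Gaussian conditioning, as in Bayati and Montanari (2011).

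**Lemma 10.** *Let $G\in\mathbb R^{p\times d}$ have independent $N(0,1/p)$ entries, and fix a unit vector $e$. A procedure adaptively requests at most $b$ products $Gy$ or $G^\top\zeta$. Let $Y$ be the span of the vectors $y$, and let $Z$ be the span of $GY$ and the vectors $\zeta$. With probability at least $1-2be^{-p\delta^2/(2b)}$,*

$$\|P_ZGe\|\le\|G\|\,\|P_Ye\|+\delta.$$

*Proof.* After request $t$, reveal both $GP_{Y_t}$ and $P_{Z_t}G$. By induction and rotational invariance, the remaining block $P_{Z_t^\perp}GP_{Y_t^\perp}$ retains its Gaussian distribution.

Let $y_t$ and $z_t$ be the new orthonormal directions added to $Y$ and $Z$ at request $t$, or zero if there is none. Reveal $Gy_t$ first. This determines $z_t$. Since $z_t\perp GY_{t-1}$,

$$\langle z_t,Ge\rangle=\langle z_t,Gy_t\rangle\langle y_t,e\rangle+\langle z_t,GP_{Y_t^\perp}e\rangle.$$

The last term is conditionally a centered Gaussian of variance at most $1/p$. With the stated probability, all these terms have magnitude at most $\delta/\sqrt b$. Taking the Euclidean norm over $t$ proves the claim. ∎

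## D Proof of Theorem 2

Fix the method's random seed. We construct a random instance that, with probability at least $3/4$, is admissible and defeats the method. Averaging over the seed then gives a single such instance.

**STEP 1: the instance.** Let $k=\lfloor c_1\kappa^{1/4}\rfloor\ge2$ for a small absolute constant $c_1$. Set

$$\rho=\frac1{4k},\qquad\delta=\frac\rho{38+8K},\qquad\eta=\delta^3.$$

By rescaling values and arguments, we may assume that $\mu=1/(1296k^2)$ and $R^2=9k/2$. Draw:

- a uniformly random $p$-dimensional subspace $E\subset\mathbb R^d$;
- independent uniform unit vectors $e_1,\dots,e_k\in E$;
- independent matrices $G_i\in\mathbb R^{p\times d}$ with $N(0,1/p)$ entries.

Put $D=P_E+\delta^{-1}P_{E^\perp}$ and $T_i=G_iD$. Fix an $\eta/2$-net of the unit sphere of $\mathbb R^p$ with at most $(6/\eta)^p$ points. Let $u_{i,l}$ be the net point nearest to $G_ie_l$.

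Worker $i$ owns the constraints $l\equiv i\pmod2$. Its sets $\mathcal K_i^J$ are built from the $u_{i,l}$, and

$$f_i(x)=\tfrac12\operatorname{dist}(T_ix,\mathcal K_i^k)^2+\tfrac\mu2\|x\|^2.$$

An empty set is replaced by $\{0\}$. This will not occur on the events below.

Call an event *likely* if its probability can be made at least $0.99$ by increasing the constant in the assumption on $d$. Since $d\gg\eta^{-2}\log(nk)$, it is likely that, for all $i$ and $l\ne l'$,

$$\begin{gathered}\|G_i\|\le4,\qquad\sigma_p(G_iP_{E^\perp})\ge\tfrac12,\qquad\Big\|\sum_le_l\Big\|^2\le2k,\\ \|u_{i,l}-G_ie_l\|\le\eta,\qquad|\langle u_{i,l},u_{i,l'}\rangle|\le\rho^2.\end{gathered}\tag{9}$$

On this event, each $f_i$ is $\mu$-strongly convex and $(\mu+16\delta^{-2})$-smooth. The ratio of these constants is $O(k^4)$, which is at most $\kappa$ for small $c_1$.

Let $x^\circ=\frac32\sum_le_l$, so $\|x^\circ\|\le R$. The vector $T_ix^\circ$ is a combination of the points $u_{i,l}/\rho$ with total weight $3/8$, plus a vector of norm at most $\frac32k\eta\le5/8$. Also $|\langle u_{i,l},T_ix^\circ\rangle-\frac32|\le\frac34\rho$. Hence $T_ix^\circ\in\mathcal K_i^k$ for every $i$, and

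$$f^\star\le f(x^\circ)\le\frac{\mu R^2}2=\frac1{576k}.\tag{10}$$

This implies $\|x^\star\|\le R$. The distance term of $f_i$ is minimized at $x^\circ$, so $\|\nabla f_i(0)\|\le LR$. Thus Assumption 1 holds.

**STEP 2: a truncated run.** Split the first $(k-1)d$ slots into blocks of length $d$. In block $j$, answer the queries of worker $i$ with $\mathcal K_i^J$ in place of $\mathcal K_i^k$, where

$$J=\begin{cases}j-1&\text{if }i\equiv j\pmod2,\\ j&\text{otherwise.}\end{cases}$$

In both cases the worker does not own constraint $J$. Through block $j$, this run depends only on $E$, the matrices $G_i$, and $e_1,\dots,e_j$.

Let $X_{ij}$ be the span of $e_1,\dots,e_J$ and of the queries of worker $i$ through block $j$. Put $Y_{ij}=DX_{ij}$. We claim that it is likely that

$$\|P_{Y_{ij}}e_l\|\le(9+2K)\delta\qquad\text{for all }i,j\text{ and }l>J.\tag{11}$$

For $l>j$, the vector $e_l$ is independent of $Y_{ij}$ given $E$, and $\dim Y_{ij}\le Q+k$. Spherical concentration then gives the bound $\delta$. The remaining case is $l=j$ with $i\equiv j$. Here the server may learn $e_j$ during the block, but it has only $d$ slots to inform the worker.

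**STEP 3: one block is not enough.** Condition on $T_i$, and let $N=\ker T_i$. The joint law of $(T_i,E)$ is rotation invariant. The conditional law of $E$ is therefore invariant under rotations of $N$, and $P_NE$ is a uniformly random $p$-dimensional subspace of $N$.

Given $T_i$, the worker's queries through block $j$ are determined by:

1. the net points $u_{i,1},\dots,u_{i,j-1}$ and the symbols received before block $j$;
2. the $d$ symbols received in block $j$, each being $0$, $1$ or silence.

For each possible value of the first item, form a list indexed by the second. Its entries are the projections onto $N$ of the span of the queries. There are at most $(18/\eta)^{kd}\le2^{sd}$ lists, where $s=O(k\log k)$.

Lemma 9 applies simultaneously to all these lists. Let $V$ be its subspace for the list that actually occurs. Both the list and $V$ are determined without reference to $e_j$. Thus it is likely that, for all relevant $i$ and $j$,

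$$\|P_{V'}e_j\|\le\delta,\qquad V'=V+P_N\operatorname{span}(e_1,\dots,e_{j-1}).$$

By (9), $\sigma_p(T_i)\ge1/(2\delta)$ and $\|T_ie_j\|\le4$. Therefore $\|P_{N^\perp}e_j\|\le8\delta$.

Take $x\in X_{ij}$. Adding multiples of $e_1,\dots,e_{j-1}$ does not change the distance to $E$, and $P_N$ does not increase distances. So Lemma 9 gives

$$P_Nx=v+w,\qquad v\in V',\qquad\|w\|\le K\operatorname{dist}(x,E).$$

Using $\|x\|\le\|Dx\|$ and $\operatorname{dist}(x,E)\le\delta\|Dx\|$, we conclude that

$$|\langle e_j,Dx\rangle|=|\langle e_j,x\rangle|\le8\delta\|x\|+\delta(\|x\|+\|w\|)+\|w\|\le(9+2K)\delta\|Dx\|.$$

This proves (11).

**STEP 4: the truncated run is the true run.** Fix $i$ and $j$. Condition on $E$, all the $e_l$, and all matrices other than $G_i$.

Through block $j$, the truncated run can be simulated with at most $2(Q+k)$ products with $G_i$ or $G_i^\top$. The right factors are $e_1,\dots,e_J$ and the vectors $Dx$ for queries $x$. The left factors are the projection residuals, to which we add $u_{i,1},\dots,u_{i,J}$.

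The right factors span $Y_{ij}$. The corresponding subspace $Z$ in Lemma 10 contains every queried $T_ix$ and $u_{i,1},\dots,u_{i,J}$. By that lemma, (9) and (11), it is likely that, for all $i,j$ and $l>J$,

$$\|P_Zu_{i,l}\|\le4(9+2K)\delta+\delta+\eta\le\rho.$$

By Lemma 8, every truncated value and gradient equals the true one. The two runs therefore coincide. The output of the truncated run does not depend on $e_k$, so it is also likely that

$$|\langle e_k,\hat x\rangle|\le\eta\|\hat x\|.\tag{12}$$

**STEP 5: the output is inaccurate.** Each parity class $I$ contains at least $n/3$ workers. Let

$$v_{I,l}=\frac1{|I|}\sum_{i\in I}T_i^\top u_{i,l}.$$

Given $e_l$, the vectors $G_i^\top G_ie_l$ are independent, with mean $e_l$ and total variance $(d+1)/p\le5$. Apply Markov's inequality to their averages and use (9). Outside a further event of probability $0.1$,

$$\sum_{I,l}\|v_{I,l}-e_l\|\le\frac{20k}\delta\sqrt{\frac{15}n}+8k\delta^2\le\frac1{24\sqrt k}.\tag{13}$$

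The last inequality uses $n\ge C\kappa^{5/4}$.

If $\|\hat x\|>3\sqrt k$, the quadratic term alone gives $f(\hat x)\ge1/(288k)$.

Otherwise, let $\bar h_l$ be the average of $h_l(T_i\hat x)$ over the workers that own constraint $l$. Telescoping, with (12) and (13), gives

$$\sum_{l=0}^{k-1}\bar h_l\ge1-2\rho k-\langle e_k,\hat x\rangle-\frac18\ge\frac14.$$

By (9), the Gram matrix of the normals of one worker's constraints has norm at most $3$. Hence

$$\operatorname{dist}(z,\mathcal K_i^k)^2\ge\frac13\sum_{l\text{ owned}}h_l(z)_+^2.$$

Jensen's inequality within each class and Cauchy–Schwarz now give

$$f(\hat x)\ge\frac1{18}\sum_l(\bar h_l)_+^2\ge\frac1{288k}.$$

In both cases, (10) yields $f(\hat x)-f^\star\ge1/(576k)=\mu R^2/2$. The excluded events have total probability below $1/4$, and $(k-1)d\ge c_0\,d\kappa^{1/4}$. ∎
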